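\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{On the isometry of layer-normalized networks\\ at finite width and arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gram matrix of $n$ inputs at layer $\ell$ of a random multilayer perceptron with layer normalization. At infinite width, Joudaki, Daneshmand and Bach proved that its isometry gap decays at least as fast as $\beta_\sigma^{-\ell}$, where $\beta_\sigma$ is determined by the Hermite expansion of the activation. We determine the gap at finite width $d\ge Cn$, with no restriction on the depth. If $\lambda=2-\beta_\sigma\in(0,1)$, the worst-case expected gap over inputs with smallest Gram eigenvalue bounded below is of order
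\[
\min\{\lambda^\ell,\;n\lambda^{2\ell}\}+n/d .
\]
At large depth it equals $(n-1)/(2d(1-\lambda^2))$ to leading order. The results cover tanh, sigmoid, GELU, SELU and leaky ReLU. For ReLU they hold, outside an exponentially unlikely event, up to a depth exponential in $d$, and this restriction is necessary.
\end{abstract}

\section{Introduction}

A deep network is hard to train if its hidden representations of different inputs are nearly linearly dependent at initialization. Joudaki, Daneshmand and Bach~\cite{JDB} measure this degeneracy by the \emph{isometry gap} $\Phi(G)$ of the Gram matrix, which is $-\frac1n\log\det G$ for $n$ unit vectors. Their main theorem concerns the mean-field, or infinite-width, Gram matrices $G^\ell_*$ of a multilayer perceptron (MLP) with layer normalization. It states that, for $\ell$ large enough,
\begin{equation}\label{eq:old}
\Phi(G^\ell_*)\le\frac{4n}{\det G^0}\,\beta_\sigma^{-\ell},
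\end{equation}
where $\beta_\sigma\in(1,2]$ is the isometry strength of the non-linear activation $\sigma$.

This bound does not apply to a network of finite width $d$. Every layer of such a network adds sampling noise, and the gap is unbounded, so even rare visits near singular matrices could make its expectation grow with depth. The experiments in~\cite{JDB} suggest that layer normalization keeps the errors from accumulating, and that paper leaves the explanation to future work. The related bounds for batch normalization with Gaussian weights assume that the representations stay well conditioned~\cite{DJB} or mix geometrically~\cite{bridge}. Here we make no assumption on the hidden representations.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, replaces~\eqref{eq:old} by a bound for the finite network that has the optimal order in depth, batch size and width simultaneously. It holds at every depth once $d$ exceeds a constant multiple of $n$. It rests on a contraction of Gram--Schmidt residuals, which also improves~\eqref{eq:old} in its own setting for every square-integrable activation (Theorem~\ref{thm:mf}).

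We then compute the level at which the gap saturates, including its constant (Theorem~\ref{thm:plateau}), and show that the mean-field prediction of each Gram entry has error $O(d^{-1/2})$ uniformly in depth (Theorem~\ref{thm:accuracy}). For activations with a flat piece, such as ReLU, these conclusions last for exponentially many layers but not forever (Theorem~\ref{thm:relu}).

\section{Related works}

At infinite width, each layer applies the dual activation of Daniely et al.~\cite{DFS} to the Gram entries. Its slope $\lambda=2-\beta_\sigma$ at the fixed point is well known to give the local rate of convergence~\cite{SGGS,XPS}. Global bounds appear in~\cite{PSG,AAK,JDB,JH}. Agarwal, Awasthi and Kale~\cite{AAK} show that the smallest eigenvalue tends to one at rate $(1+\lambda)/2$, which already gives a mean-field bound on the gap that is free of $n$. Their finite-width application takes depth $\Theta(\log(n/\delta))$ and width polynomial in $n$ and $1/\delta$, where $\delta$ is the separation of the inputs. Joudaki and Hofmann~\cite{JH} extend~\cite{JDB} to uncentered activations, with the same rate $1/\beta_\sigma$ in the centered case.

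The closest bounds for finite width and unbounded depth concern batch normalization. Daneshmand et al.~\cite{DJB} treat linear activations, assuming a lower bound on the smallest singular value at every layer. Joudaki et al.~\cite{bridge} treat non-linear activations, assuming geometric ergodicity and $d\gtrsim n^2$. Meterez et al.~\cite{Met} need neither assumption, but use orthogonal weights, linear activations and $d=n$.

For $n$ proportional to $d$, Fan and Wang~\cite{FW} find the limiting spectrum of the Gram matrix at fixed depth for nearly orthogonal inputs. Formally iterating their recursion predicts the constant in our Theorem~\ref{thm:plateau}, but a weak limit at fixed depth does not control the log-determinant as $\ell\to\infty$. Finite-width expansions for a pair of inputs, of the kind used in Lemma~\ref{lem:noise}, appear in Li et al.~\cite{LNR} and Caesar~\cite{Cae}.

Several of our tools are borrowed. The function $r/(1-r)$ and its contraction by $1/\beta_\sigma$ come from~\cite{JDB}, where they are applied to the largest Gram entry. We apply a family of such functions to Gram--Schmidt projections instead. The mean-field inequality~\eqref{eq:schur} behind this is a relative of Chen's refinement of Oppenheim's inequality~\cite{Chen}. The drift argument is of Foster--Lyapunov type~\cite{MT}, and the small-ball step is an elementary weighted version of bounds for projections of product measures~\cite{RV}.

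\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|X\|_q=(\E|X|^q)^{1/q}$ for a scalar random variable. The batch size is $n\ge2$, the width is $d$, and $\eta:=\sqrt{n/d}$. The centering projection on $\R^d$ is $P=I_d-\frac1d\one\one^\top$, and $Z\sim\cN(0,1)$. Positive constants $c,C$ may change from line to line and never depend on $n$, $d$ or $\ell$.

\paragraph{MLP setup.}
The network is that of~\cite{JDB}. Starting from unit vectors $x^0_1,\dots,x^0_n\in\R^d$, set
\begin{equation}\label{eq:mlp}
x_i^{\ell+1}=\frac{P\sigma(W^\ell x_i^\ell)}{\|P\sigma(W^\ell x_i^\ell)\|},
\qquad G^\ell=[\langle x_i^\ell,x_j^\ell\rangle]_{i,j\le n}.
\end{equation}
The $d\times d$ matrices $W^\ell$ are independent with i.i.d.\ $\cN(0,1)$ entries. A zero vector is normalized to zero, and then stays zero.

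\paragraph{Hermite expansion.}
Throughout, $\E\sigma(Z)^2<\infty$ and $\sigma$ is not almost everywhere affine. Shifting $\sigma$ or scaling it by a positive constant does not change~\eqref{eq:mlp}, so we assume $\E\sigma(Z)=0$ and $\E\sigma(Z)^2=1$. Let $c_k$ be its coefficients in the orthonormal Hermite basis. For jointly Gaussian standard variables $Z,Z'$ with correlation $\rho$, Mehler's formula gives~\cite{DFS}
\begin{equation}\label{eq:dual}
\E\,\sigma(Z)\sigma(Z')=f(\rho):=\sum_{k\ge1}c_k^2\rho^k,\qquad f(1)=1 .
\end{equation}
We put $\lambda:=c_1^2\in[0,1)$, so that $\beta_\sigma=2-\lambda$. The mean-field dynamics is $G_*^0=G^0$ and $G_*^{\ell+1}=f[G_*^\ell]$, with $f$ applied entrywise.

\paragraph{Gram matrices and isometry.}
The isometry of $G$ is $\mathcal I(G)=\det(G)^{1/n}/(\frac1n\tr G)$. The gap is $\Phi(G)=-\log\mathcal I(G)$, with $\Phi(G)=\infty$ for singular $G$.

\begin{definition}
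Let $G$ be the Gram matrix of linearly independent unit vectors $x_1,\dots,x_n$. Let $r_j(G)\in[0,1)$ be the squared length of the projection of $x_j$ on the span of $x_1,\dots,x_{j-1}$. For $\theta\ge1$ define
\[
V_\theta(r)=\frac{r}{(1-r)^\theta},\qquad
\Gamma_\theta(G)=\frac1n\sum_{j=1}^nV_\theta(r_j(G)),\qquad
\kappa_\theta=\max\Big\{\lambda,\frac1{1+\theta(1-\lambda)}\Big\}<1 .
\]
\end{definition}

Note that $\kappa_1=1/\beta_\sigma$, and that $\kappa_{1/\lambda}=\lambda$ when $\lambda>0$. Gram--Schmidt orthogonalization gives $\det G=\prod_j(1-r_j(G))$. We use the following properties, proved in Appendix~\ref{app:basic}.
\begin{itemize}
\item[(i)] $(1-r)^{-\theta}\le1+\theta V_\theta(r)$, and $\Phi(G)\le\frac1\theta\log(1+\theta\Gamma_\theta(G))\le\Gamma_\theta(G)$.
\item[(ii)] $V_\theta(f(r))\le\kappa_\theta V_\theta(r)$ for $r\in[0,1)$.
\item[(iii)] $\Gamma_1(G)\le1/(n\det G)$, and $\Gamma_\theta(G)\le\delta^{-\theta}$ if $G\succeq\delta I_n$.
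\item[(iv)] If $R=G-I_n$ has $\|R\|_\op\le\frac12$, then $\Phi(G)\le\frac1n\|R\|_F^2$ and $|\Phi(G)-\frac1{2n}\|R\|_F^2|\le\|R\|_\op^3$.
\end{itemize}

\section{Isometry bias in the mean field}

We begin at infinite width, where the argument is short.

\begin{theorem}\label{thm:mf}
If $G^0$ is non-singular, then for all $\theta\ge1$ and $\ell\ge0$,
\[
\Phi(G^\ell_*)\le\tfrac1\theta\log\big(1+\theta\,\kappa_\theta^\ell\,\Gamma_\theta(G^0)\big).
\]
If $\lambda>0$ and $G^0\succeq\delta I_n$, then $\Phi(G_*^\ell)\le\min\{A\lambda^\ell,\,2nA^2\lambda^{2\ell}\}$ with $A=\delta^{-1/\lambda}$.
\end{theorem}

By (iii), the case $\theta=1$ is already smaller than~\eqref{eq:old} by a factor of at least $4n^2$.

\paragraph{Geometric interpretation.}
The volume of a parallelepiped is the product of its successive heights $\sqrt{1-r_j}$. A Gaussian layer turns the $j$-th height into randomness that the earlier samples do not see. After the activation, this randomness accounts for variance $1-f(r_j)\ge1-r_j$, and no combination of the earlier samples can cancel it. Each height can therefore be followed separately.

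\begin{proof}[Proof of Theorem~\ref{thm:mf}]
For $h\sim\cN(0,G)$, the matrix $f[G]$ is the Gram matrix of $\sigma(h_1),\dots,\sigma(h_n)$ in $L^2$. The projection of $\sigma(h_j)$ on the span of its predecessors is no longer than $\E[\sigma(h_j)\mid h_1,\dots,h_{j-1}]$. Two copies of $h_j$ that are conditionally independent given $h_1,\dots,h_{j-1}$ have correlation $r_j(G)$. By~\eqref{eq:dual}, the conditional expectation thus has squared norm $f(r_j(G))$, and
\begin{equation}\label{eq:schur}
r_j(f[G])\le f(r_j(G)).
\end{equation}
By (ii), $\Gamma_\theta(f[G])\le\kappa_\theta\Gamma_\theta(G)$, and (i) gives the first claim.

Since $|f(\rho)|\le f(|\rho|)$, property (ii) also shows that for $i\ne j$,
\begin{equation}\label{eq:mfentry}
|G^0_{ij}|\le1-\delta\quad\Longrightarrow\quad|(G^\ell_*)_{ij}|\le\kappa_\theta^\ell\,\delta^{-\theta}.
\end{equation}
The hypothesis holds when $G^0\succeq\delta I_n$. With $\theta=1/\lambda$, both the gap and the off-diagonal entries are then at most $y=A\lambda^\ell$. If $ny\le\frac12$, then (iv) gives $\Phi(G_*^\ell)\le ny^2$. Otherwise $y\le2ny^2$.
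\end{proof}

\section{Isometry bias at finite width}

\subsection{Non-flat activations}

At fixed width, a sufficiently deep network contains a layer in which all pre-activations of a sample fall into any given interval. A bound valid at all depths therefore requires that $\sigma$ vary on every interval.

\begin{definition}
A Lipschitz activation is \emph{non-flat} if $\E|\sigma'(Z)|^{-\alpha}<\infty$ for some $\alpha>0$, and if for some $M$ every interval of length one splits into at most $M$ intervals on which $\sigma$ is monotone.
\end{definition}

Tanh, sigmoid, sine, softplus, leaky ReLU, ELU, SELU, SiLU and GELU are non-flat with $\alpha=\frac12$. Indeed, their derivatives have only simple zeros, and away from these zeros $|\sigma'(x)|\ge ce^{-x^2/2}$.

\subsection{The optimal order of the isometry gap}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\sigma$ be non-flat with $\lambda>0$, and let $\delta\in(0,1)$. There are constants $c,C$, depending only on $\sigma$ and $\delta$, such that for all $d\ge Cn$, all $\ell\ge0$ and all inputs with $G^0\succeq\delta I_n$,
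\[
\E\,\Phi(G^\ell)\le C\Big(\min\{\lambda^\ell,n\lambda^{2\ell}\}+\frac nd\Big).
\]
For the input $G^0=\delta I_n+(1-\delta)\one\one^\top$ and the same range of $n,d,\ell$,
\[
\E\,\Phi(G^\ell)\ge c\Big(\min\{\lambda^\ell,n\lambda^{2\ell}\}+\frac nd\Big).
\]
\end{theorem}

The worst-case gap thus decays at rate $\lambda$ until it reaches $1/n$, and at rate $\lambda^2$ afterwards. The decay stops on reaching $n/d$. Table~\ref{tab:rates} compares these rates with that of~\eqref{eq:old}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & rate $1/\beta_\sigma$ of~\cite{JDB,JH} & rate $\lambda$ & rate $\lambda^2$\\
\midrule
ReLU & $0.790$ & $\pi/(2\pi-2)\approx0.733$ & $0.538$\\
Sine & $0.870$ & $2e/(e^2-1)\approx0.851$ & $0.724$\\
\bottomrule
\end{tabular}
\caption{Decay factors per layer. Smaller is faster.}\label{tab:rates}
\end{table}

The key step is the next theorem. It allows $\lambda=0$, controls all moments, and is explicit in the input. The width it requires does not depend on how ill-conditioned the input is.

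\begin{theorem}\label{thm:drift}
Let $\sigma$ be non-flat and $\theta,q\ge1$. There is $C=C(\sigma,\theta,q)$ such that for all $d\ge Cn$, all non-singular $G^0$ and all $\ell\ge0$,
\[
\|\Phi(G^\ell)\|_q\le\|\Gamma_\theta(G^\ell)\|_q\le2\Big(\kappa_\theta+C\sqrt{n/d}\Big)^\ell\,\Gamma_\theta(G^0)+C\,\frac nd .
\]
\end{theorem}

\section{Implications}

\subsection{The level of saturation}

After logarithmically many layers, the leading term of the gap no longer depends on the input. The first part of the following theorem also applies to linearly dependent inputs.

\begin{theorem}\label{thm:plateau}
Let $\sigma$ be non-flat. There is $C=C(\sigma)$ such that the following holds for $\delta\in(0,1)$, $d\ge Cn$ and all $\ell\ge C\log(d/\delta)$.
\begin{itemize}
\item[(a)] If $|G^0_{ij}|\le1-\delta$ for all $i\neq j$, then $(\E\|G^\ell-I_n\|_\op^4)^{1/4}\le C\sqrt{n/d}$.
\item[(b)] If $G^0\succeq\delta I_n$, then
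\[
\Big|\E\,\Phi(G^\ell)-\frac{n-1}{2d\,(1-\lambda^2)}\Big|\le C\Big(\frac nd\Big)^{3/2}.
\]
\end{itemize}
\end{theorem}

Since $1-\lambda^2=(\beta_\sigma-1)(3-\beta_\sigma)$, the isometry strength determines both how fast a finite network approaches isometry and how close it gets.

\subsection{Mean-field errors do not accumulate}

The next theorem proves the stability observed experimentally in the Discussion of~\cite{JDB}.

\begin{theorem}\label{thm:accuracy}
Let $\sigma$ be non-flat and $\delta\in(0,1)$. There is $C=C(\sigma,\delta)$ such that if $|G^0_{ij}|\le1-\delta$, then for all $d$ and all $\ell\ge0$,
\[
\E\big(G^\ell_{ij}-(G^\ell_*)_{ij}\big)^2\le C/d .
\]
\end{theorem}

\subsection{ReLU and other activations with a flat piece}

\begin{theorem}\label{thm:relu}
Let $\sigma$ be Lipschitz. There is $\nu=\nu(\sigma)>0$ such that Theorems~\ref{thm:main}--\ref{thm:accuracy} hold for $\ell\le e^{\nu d}$ without the non-flatness assumption, once $\Phi(G^\ell)$ and $\Gamma_\theta(G^\ell)$ are set to zero on an event of probability at most $e^{-\nu d}$.

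Conversely, if $\sigma$ is constant on an interval of Gaussian measure $p>0$, then $\Prob(\Phi(G^\ell)<\infty)\le\exp(-\ell p^d)$.
\end{theorem}

\section{Discussion}

\paragraph{Narrow networks.}
Centered vectors span at most $d-1$ dimensions, so a finite gap requires $d>n$. The condition $d\ge Cn$ is therefore optimal up to its constant, which we have not tried to optimize. The range $n<d<Cn$ is not covered.

\paragraph{Other activations.}
The finite-width results need a Lipschitz activation. For the step function, the exponential and polynomials, we prove only Theorem~\ref{thm:mf}.

\paragraph{Batch normalization.}
Layer normalization acts on each sample separately, which lets us reveal the samples one at a time. Batch normalization couples them, so our proof does not remove the assumptions made in~\cite{DJB,bridge}.

\begin{thebibliography}{99}\small
\bibitem{JDB} A.~Joudaki, H.~Daneshmand, F.~Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. NeurIPS 2023. arXiv:2305.18399.
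\bibitem{DJB} H.~Daneshmand, A.~Joudaki, F.~Bach. Batch normalization orthogonalizes representations in deep random networks. arXiv:2106.03970.
\bibitem{bridge} A.~Joudaki, H.~Daneshmand, F.~Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
\bibitem{DFS} A.~Daniely, R.~Frostig, Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS 2016.
\bibitem{SGGS} S.~Schoenholz, J.~Gilmer, S.~Ganguli, J.~Sohl-Dickstein. Deep information propagation. ICLR 2017.
\bibitem{XPS} L.~Xiao, J.~Pennington, S.~Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML 2020.
\bibitem{PSG} A.~Panigrahi, A.~Shetty, N.~Goyal. Effect of activation functions on the training of overparametrized neural nets. arXiv:1908.05660.
\bibitem{AAK} N.~Agarwal, P.~Awasthi, S.~Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523.
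\bibitem{JH} A.~Joudaki, T.~Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107.
\bibitem{Met} A.~Meterez, A.~Joudaki, F.~Orabona, A.~Immer, G.~R\"atsch, H.~Daneshmand. Towards training without depth limits: batch normalization without gradient explosion. arXiv:2310.02012.
\bibitem{FW} Z.~Fan, Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. arXiv:2005.11879.
\bibitem{LNR} M.~Li, M.~Nica, D.~Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. arXiv:2206.02768.
\bibitem{Cae} A.~Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
\bibitem{Chen} S.~Chen. Some determinantal inequalities for Hadamard product of matrices. Linear Algebra Appl.\ 368, 2003.
\bibitem{MT} S.~Meyn, R.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
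\bibitem{RV} M.~Rudelson, R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\end{thebibliography}

\appendix
\section*{Appendix outline}
\begin{itemize}
\item Section~\ref{app:basic} proves properties (i)--(iv) and states two standard concentration results.
\item Section~\ref{app:layer} analyzes one finite layer and proves Theorem~\ref{thm:drift}.
\item Section~\ref{app:pair} follows a single Gram entry and proves Theorem~\ref{thm:accuracy}.
\item Sections~\ref{app:main}, \ref{app:plateau} and~\ref{app:relu} prove Theorems~\ref{thm:main}, \ref{thm:plateau} and~\ref{thm:relu}.
\end{itemize}
From Section~\ref{app:layer} on, $\sigma$ is $K$-Lipschitz, and the non-flat and general cases are proved together. Under a hypothesis $d\ge Cn$ we may take $\eta$ as small, and hence $d$ as large, as needed. We often use $d^{-1/2}\le\eta$.

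\section{Proofs}

\subsection{Basic properties of the potential}\label{app:basic}

\begin{proof}[Proof of (i)--(iv)]
(i) The first inequality is Bernoulli's inequality $1-\theta r\le(1-r)^\theta$ divided by $(1-r)^\theta$. For the second, take logarithms, average over $j$, and use concavity.

(ii) We have $f(r)\le r(\lambda+(1-\lambda)r)$, and therefore $1-f(r)\ge(1-r)(1+(1-\lambda)r)$. For $r>0$ this gives
\[
\frac{V_\theta(f(r))}{V_\theta(r)}\le\frac{\lambda+(1-\lambda)r}{(1+(1-\lambda)r)^\theta}\le\frac{\lambda+(1-\lambda)r}{1+\theta(1-\lambda)r}.
\]
The last expression is monotone in $r$, and the larger of its values at $0$ and $1$ is $\kappa_\theta$.

(iii) We have $1/\det G=\prod_j(1+V_1(r_j))\ge n\Gamma_1(G)$. Also, $1-r_j=v^\top Gv$ for some $v$ with $v_j=1$, so $1-r_j\ge\delta$.

(iv) The eigenvalues $\mu_i$ of $R$ sum to zero, so $\Phi(G)=\frac1n\sum_i(\mu_i-\log(1+\mu_i))$. Both claims follow from $|\mu-\log(1+\mu)-\mu^2/2|\le\frac23|\mu|^3$ for $|\mu|\le\frac12$.
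\end{proof}

\paragraph{Gaussian concentration~\cite{BLM}.}
If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Var F\le L^2$ and $\Prob(|F-\E F|>tL)\le2e^{-t^2/2}$. For $F\ge0$ it follows that
\begin{equation}\label{eq:gauss}
\E F\ge\|F\|_2-L,\qquad\|F\|_q\le\|F\|_2+C_qL .
\end{equation}

\paragraph{Covariance estimation.}
Let $y_1,\dots,y_d\in\R^n$, with $n\le d$, be i.i.d.\ and centered with covariance $\Sigma$. Suppose $\Prob(|\langle y_1,v\rangle|>tL)\le2e^{-t^2/2}$ for all unit $v$ and $t>0$. With $\bar y$ the sample mean, $S=\frac1d\sum_ky_ky_k^\top-\bar y\bar y^\top$ satisfies
\begin{equation}\label{eq:cov}
(\E\|S-\Sigma\|_\op^4)^{1/4}\le CL^2\eta .
\end{equation}
Indeed, Bernstein's inequality on a $\frac14$-net of size $9^n$ gives $\|\frac1d\sum_ky_ky_k^\top-\Sigma\|_\op\le CL^2(\sqrt{(n+t)/d}+(n+t)/d)$ with probability at least $1-2e^{-t}$~\cite[Theorem~5.39 and Remark~5.40]{Ver}. The same net gives $\|\bar y\|^2\le CL^2(n+t)/d$ with that probability. Integrating the tails yields~\eqref{eq:cov}.

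\subsection{Contraction through one finite layer}\label{app:layer}

Fix linearly independent unit vectors $x_1,\dots,x_n$ and an index $j$, and apply one layer with weights $W$. Let $r=r_j(G)$ and $s=\sqrt{1-r}$. Write $x_j=\sqrt r\,e+s\,e'$, where $e,e'$ are orthonormal and $e'$ is orthogonal to $x_1,\dots,x_{j-1}$. Set
\[
u=We,\qquad g=We',\qquad z=Wx_j=\sqrt r\,u+s\,g,\qquad a=\sigma(z).
\]
The standard Gaussian vector $g$ is independent of the $\sigma$-field $\cF$ generated by $u$ and $Wx_1,\dots,Wx_{j-1}$. Given $\cF$, the coordinates $a_k$ are independent. Their conditional means $m_k$ and variances $v_k$ are fixed functions of $u_k$. By~\eqref{eq:dual} and Gaussian concentration,
\begin{equation}\label{eq:mv}
\E m_k^2=f(r),\qquad 0\le v_k\le K^2s^2,\qquad w^2:=\E v_k=1-f(r)\in[s^2,K^2s^2].
\end{equation}
In particular $K\ge1$, and letting $r\to1$ gives $\sum_kkc_k^2\le K^2$.

Let $\Pi$ be the orthogonal projection on the span of $P\sigma(Wx_i)$, $i<j$, and let $Q=P-\Pi$. Both projections are $\cF$-measurable, with $\tr\Pi\le n$ and $\tr(I_d-Q)\le n$. Define
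\[
N=\frac{\|\Pi a\|}{\sqrt d},\qquad T=\frac{\|Pa\|}{\sqrt d},\qquad Y=\frac{\|Qa\|}{w\sqrt d}.
\]
When $Y>0$, the value $r'$ of $r_j$ at the next layer satisfies $r'=N^2/T^2$ and $1-r'=w^2Y^2/T^2$. Hence
\begin{equation}\label{eq:factor}
\sqrt{V_\theta(r')}=w^{-\theta}\,N\,T^{\theta-1}\,Y^{-\theta}.
\end{equation}
Let $B$ be the event $\{Y>0\}$ if $\sigma$ is non-flat, and $\{Y\ge\frac12\}$ otherwise. The constants in the next two lemmas do not depend on $x_1,\dots,x_n$.

\begin{lemma}\label{lem:factors}
For each $q\ge1$ there is $C=C(\sigma,q)$ such that for $d\ge Cn$,
\[
\|N\|_q\le\sqrt{f(r)}+C\eta,\qquad\|T\|_q\le1+C\eta,\qquad\|Y^{-1}\one_B\|_q\le1+C\eta .
\]
Moreover, $\Prob(B^c)\le4e^{-cd}$ with $c=c(\sigma)$, and $\Prob(B^c)=0$ if $\sigma$ is non-flat.
\end{lemma}

\begin{lemma}\label{lem:small}
If $\sigma$ is non-flat and $d\ge2n$, then $\Prob(Y\le t)\le(Ct)^{cd}$ for all $t>0$, where $c,C$ depend only on $\sigma$.
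\end{lemma}

Let $\cE_\ell$ be the event that $B$ occurs for every $j$ in each of the first $\ell$ layers. On $\cE_\ell$ the matrices $G^0,\dots,G^\ell$ are non-singular, so these events are well defined by induction. If $\sigma$ is non-flat, then $\Prob(\cE_\ell)=1$. In general $\Prob(\cE_\ell^c)\le4n\ell e^{-cd}$. With $\nu=c/3$ and $d$ large, this is at most $e^{-\nu d}$ for $\ell\le e^{\nu d}$.

In what follows, $\ell$ is arbitrary if $\sigma$ is non-flat, and $\ell\le e^{\nu d}$ otherwise. We let $\Phi_\ell$ equal $\Phi(G^\ell)$ on $\cE_\ell$ and zero elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
The exponents of $N$, $T$ and $Y^{-1}$ in~\eqref{eq:factor} sum to $2\theta$. H\"older's inequality and Lemma~\ref{lem:factors}, applied with $2\theta q$ in place of $q$, give
\[
\big\|\sqrt{V_\theta(r')}\,\one_B\big\|_q\le(1+C\eta)\big(\sqrt{f(r)}+C\eta\big)w^{-\theta}.
\]
By (ii), $\sqrt{f(r)}\,w^{-\theta}\le\sqrt{\kappa_\theta V_\theta(r)}$. By (i), $w^{-\theta}\le s^{-\theta}\le1+\sqrt{\theta V_\theta(r)}$. Therefore
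\[
\big\|\sqrt{V_\theta(r')}\,\one_B\big\|_q\le(\sqrt{\kappa_\theta}+C\eta)\sqrt{V_\theta(r)}+C\eta .
\]
Take $\eta$ so small that $\sqrt{\kappa_\theta}+C\eta\le(1+\sqrt{\kappa_\theta})/2$. Apply the last bound conditionally at each layer, use Minkowski's inequality, and sum the geometric series. For every $j$ this yields
\begin{equation}\label{eq:iter}
\Big\|\sqrt{V_\theta(r_j(G^\ell))}\,\one_{\cE_\ell}\Big\|_q\le(\sqrt{\kappa_\theta}+C\eta)^\ell\sqrt{V_\theta(r_j(G^0))}+C\eta .
\end{equation}
Now replace $q$ by $2q$, square, average over $j$, and use (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factors}]
\emph{Bounds on $N$ and $T$.}
We have $N\le\|m\|/\sqrt d+\|\Pi(a-m)\|/\sqrt d$. The first term is $K/\sqrt d$-Lipschitz in $u$ and has second moment $f(r)$. Given $\cF$, the second is $K/\sqrt d$-Lipschitz in $g$ and has second moment $\frac1d\sum_k\Pi_{kk}v_k\le K^2\eta^2$. Next, $T\le\|a\|/\sqrt d$, which is $K/\sqrt d$-Lipschitz in $z$ and has second moment one. Both bounds follow from~\eqref{eq:gauss}.

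\emph{Bound on $Y$.}
By~\eqref{eq:mv}, $\bar v=\frac1d\sum_kv_k/w^2$ is an average of i.i.d.\ variables in $[0,K^2]$ with mean one. Since $Q_{kk}\le1$ and $\sum_k(1-Q_{kk})\le n$,
\[
\E[Y^2\mid\cF]=\frac{\|Qm\|^2+\sum_kQ_{kk}v_k}{w^2d}\ge\bar v-K^2\eta^2 .
\]
Given $\cF$, the variable $Y$ is Lipschitz in $g$ with constant $Ks/(w\sqrt d)\le K/\sqrt d$. Using~\eqref{eq:gauss} and $\sqrt{y_+}\ge1-|y-1|$, we obtain $\E[Y\mid\cF]\ge1-|\bar v-1|-2K^2\eta$. Hoeffding's inequality for $\bar v$ and Gaussian concentration for $Y$ then give
\[
\Prob(Y<1-2K^2\eta-t)\le4e^{-cdt^2},\qquad t>0 .
\]
Hence $\|(1-Y)_+\|_q\le C\eta$, and $\Prob(Y<\frac12)\le4e^{-cd}$ once $2K^2\eta\le\frac14$. On $\{Y\ge\frac12\}$ we have $Y^{-1}\le1+2(1-Y)_+$, so $\|Y^{-1}\one_{\{Y\ge1/2\}}\|_q\le1+C\eta$.

If $\sigma$ is non-flat, Lemma~\ref{lem:small} gives $\Prob(Y\le t)\le(Ct)^{4q}$ for large $d$. Thus $Y>0$ almost surely and $\|Y^{-1}\|_{2q}\le C$. By Cauchy--Schwarz, $\|Y^{-1}\one_{\{Y<1/2\}}\|_q\le Ce^{-cd/(2q)}\le C\eta$.
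\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Since $w\le Ks$, it suffices to bound the probability of $\mathcal A=\{\|Qa\|\le ts\sqrt d\}$.

Given $\cF$, the variable $z_k$ is Gaussian with variance $s^2\le1$. Cut $\R$ into unit intervals starting from its mean. The suprema of its density over these intervals sum to at most $2/s$. Changing variables on each monotone piece of $\sigma$ gives, for every Borel set $H\subset\R$,
\begin{equation}\label{eq:density}
\E\big[|\sigma'(z_k)|\,\one_{\{a_k\in H\}}\mid\cF\big]\le\frac{2M}{s}\,\mathrm{Leb}(H).
\end{equation}

Write $Q=U^\top U$, where $U$ has $p\ge d/2$ orthonormal rows. By Cauchy--Binet, the squares of its $p\times p$ minors sum to one. So there is an $\cF$-measurable set $J$ of $p$ columns with $|\det U_J|\ge2^{-d/2}$. Given $\cF$ and $(a_k)_{k\notin J}$, the event $\mathcal A$ confines $(a_k)_{k\in J}$ to an ellipsoid of volume at most
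\[
2^{d/2}(2\pi e/p)^{p/2}(ts\sqrt d)^p\le(Cts)^p .
\]
Let $\Xi=\prod_{k=1}^d(|\sigma'(z_k)|/K)$, which is at most $\prod_{k\in J}|\sigma'(z_k)|$. By~\eqref{eq:density} and conditional independence, $\E[\Xi\one_{\mathcal A}\mid\cF]\le(C_1t)^p$ with $C_1=C_1(M)$, since the powers of $s$ cancel. For $C_1t\le1$ this is at most $(C_1t)^{d/2}$.

Unconditionally the $z_k$ are i.i.d.\ standard Gaussian, so $\E\,\Xi^{-\alpha}=C_2^d$ with $C_2=K^\alpha\E|\sigma'(Z)|^{-\alpha}$. By H\"older's inequality,
\[
\Prob(\mathcal A)\le(\E\,\Xi\one_{\mathcal A})^{\frac\alpha{1+\alpha}}(\E\,\Xi^{-\alpha})^{\frac1{1+\alpha}}\le(Ct)^{\frac{\alpha d}{2(1+\alpha)}} .
\]
For $C_1t>1$ the claim is trivial, provided $C\ge C_1$.
\end{proof}

\subsection{Dynamics of one Gram entry}\label{app:pair}

Fix $i\ne j$ with $|G^0_{ij}|\le1-\delta$, and write
\[
\rho_\ell=G^\ell_{ij},\qquad\rho^*_\ell=(G^\ell_*)_{ij},\qquad\Delta_\ell=\rho_\ell-\rho_\ell^*,\qquad\xi_\ell=\rho_{\ell+1}-f(\rho_\ell).
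\]
Apply~\eqref{eq:iter} with $\theta=1$ to the batch formed by these two samples, for which $r_2=\rho_\ell^2$. Its exceptional event has probability at most $e^{-\nu d}$. Hence, for $d\ge C=C(\sigma,q)$,
\begin{equation}\label{eq:pair}
\|\rho_\ell\|_q\le\tau^\ell\delta^{-1/2}+C/\sqrt d,\qquad\tau:=(1+\sqrt{\kappa_1})/2<1 .
\end{equation}
For $x,y\in[-1,1]$ we have $|x^k-y^k|\le|x-y|\min\{k,(|x|+|y|)^{k-1}\}$. It follows that $f$ is $K^2$-Lipschitz and that
\begin{equation}\label{eq:lin}
|f(x)-f(y)-\lambda(x-y)|\le(|x|+|y|)\,|x-y|\cdot
\begin{cases}1-\lambda&\text{if }|x|+|y|\le1,\\K^2&\text{in all cases.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:noise}
Conditionally on the first $\ell$ layers, $\|\xi_\ell\|_q\le C/\sqrt d$ and $|\E\xi_\ell|\le C/d$. If $x_i^\ell$ and $x_j^\ell$ are non-zero, then also $|\E\xi_\ell^2-1/d|\le C(|\rho_\ell|/d+d^{-3/2})$. Here $C=C(\sigma,q)$.
\end{lemma}

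\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Since $|\Delta_\ell|\le2$, we may assume that $d$ is large. For $\ell\ge C\log d$ the claim follows from~\eqref{eq:pair} and~\eqref{eq:mfentry}, so let $\ell<C\log d$.

Put $\epsilon=1-\delta-f(1-\delta)>0$, and let $H$ be the event that $|\xi_k|\le\epsilon$ for all $k<\ell$. Lemma~\ref{lem:noise} with $q=4$ gives $\Prob(H^c)\le C\ell/d^2\le C/d$. On $H$, induction gives $|\rho_k|\le1-\delta$ for $k\le\ell$.

By~\eqref{eq:mfentry}, there is $k_0=k_0(\sigma,\delta)$ with $|\rho_k^*|\le\delta/2$ for $k\ge k_0$. For $k<k_0$ we use $|\Delta_{k+1}|\le K^2|\Delta_k|+|\xi_k|$. For $k_0\le k<\ell$, inequality~\eqref{eq:lin} gives on $H$
\[
|\Delta_{k+1}|\le\big(1-(1-\lambda)\delta/2\big)|\Delta_k|+|\xi_k| .
\]
As $\Delta_0=0$, summing the geometric series gives $\|\Delta_\ell\one_H\|_2\le C/\sqrt d$. The event $H^c$ adds at most $4\Prob(H^c)$ to $\E\Delta_\ell^2$.
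\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
If either vector is zero, then $\xi_\ell=0$. Otherwise let $\rho=\rho_\ell$, and let $(a_k,b_k)_{k\le d}$ be the i.i.d.\ pairs of post-activations. Let $y\in\R^5$ be the empirical mean of $(a_k,b_k,a_k^2,b_k^2,a_kb_k)$. Its expectation is $\mu=(0,0,1,1,f(\rho))$. All moments of $\sigma(Z)$ are finite, so $\E\|y-\mu\|^q\le Cd^{-q/2}$ by the Marcinkiewicz--Zygmund inequality.

On the ball $\|y-\mu\|\le\frac14$, the function
\[
\rho_{\ell+1}=\frac{y_5-y_1y_2}{\sqrt{(y_3-y_1^2)(y_4-y_2^2)}}
\]
has bounded second derivatives. Taylor's formula gives
\[
\xi_\ell=\frac1d\sum_k\zeta_k+O(\|y-\mu\|^2),\qquad\zeta_k=a_kb_k-\tfrac12f(\rho)(a_k^2+b_k^2).
\]
This also holds outside the ball, since $|\xi_\ell|\le2$ and the linear term is at most $2\|y-\mu\|$ in absolute value. The $\zeta_k$ are centered. This proves the first two claims, and shows that $\E\xi_\ell^2=\E\zeta_1^2/d+O(d^{-3/2})$.

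Finally, $|f(\rho)|\le|\rho|$, and Mehler's formula applied to $\sigma^2$ gives $|\E a_1^2b_1^2-1|\le|\rho|\Var(\sigma(Z)^2)$. Thus $\E\zeta_1^2=1+O(|\rho|)$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

Here constants depend on $\sigma$ and $\delta$. Let $\psi_\ell=\min\{\lambda^\ell,n\lambda^{2\ell}\}$, and let $R^\ell$ be $G^\ell$ with its diagonal set to zero.

We first note that $(\sqrt\lambda+C\eta)^\ell\le C'(\lambda^{\ell/2}+\eta)$. For $\ell\le1/\eta$ the ratio of the left side to $\lambda^{\ell/2}$ is bounded. For $\ell>1/\eta$ the left side is at most $((1+\sqrt\lambda)/2)^{1/\eta}\le C'\eta$. So~\eqref{eq:iter} with $\theta=1/\lambda$ and $q=4$, together with $1-r_j(G^0)\ge\delta$, gives
\begin{equation}\label{eq:L2}
\|r_j(G^\ell)\one_{\cE_\ell}\|_2\le C(\lambda^\ell+\eta^2)\quad\text{for all }j,\qquad\|\Phi_\ell\|_2\le C(\lambda^\ell+\eta^2).
\end{equation}

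\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By~\eqref{eq:L2}, it remains to show $\E\Phi_\ell\le C(n\lambda^{2\ell}+\eta^2)$. Let $y=\lambda^\ell+d^{-1/2}$. Theorem~\ref{thm:accuracy} and~\eqref{eq:mfentry} give $\E\|R^\ell\|_F^2\le Cn^2y^2$. By (iv), Cauchy--Schwarz and Markov's inequality,
\begin{align*}
\E\Phi_\ell&\le\tfrac1n\E\|R^\ell\|_F^2+\|\Phi_\ell\|_2\,\Prob(\|R^\ell\|_F>\tfrac12)^{1/2}\\
&\le Cny^2+C(\lambda^\ell+\eta^2)\min\{1,ny\}\le C(ny^2+\eta^2).
\end{align*}
Since $ny^2\le2n\lambda^{2\ell}+2\eta^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\emph{The term $\psi_\ell$.}
All off-diagonal entries have the law of $\rho_\ell$ started from $\rho_0=1-\delta$. By $f(\rho)\ge\lambda\rho$ on $[0,1]$ and~\eqref{eq:mfentry}, we have $(1-\delta)\lambda^\ell\le\rho_\ell^*\le C\lambda^\ell$. From~\eqref{eq:lin}, Lemma~\ref{lem:noise} and Theorem~\ref{thm:accuracy},
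\[
|\E\Delta_{k+1}|\le\lambda|\E\Delta_k|+K^2\E\big[(2\rho_k^*+|\Delta_k|)|\Delta_k|\big]+\frac Cd\le\lambda|\E\Delta_k|+\frac{C\lambda^k}{\sqrt d}+\frac Cd .
\]
Hence $|\E\Delta_\ell|\le C\ell\lambda^\ell/\sqrt d+C/d$. Treating $\ell\le d^{1/4}$ and $\ell>d^{1/4}$ separately, this is at most $Cd^{-1/4}\lambda^\ell+C/d$.

Let $\widetilde G$ equal $G^\ell$ on $\cE_\ell$ and $I_n$ elsewhere, so that $\Phi_\ell=\Phi(\widetilde G)$. Averaging $\E\widetilde G$ over permutations of the samples gives $(1-t)I_n+t\one\one^\top$, where for large $d$
\[
t\ge\E\rho_\ell-e^{-\nu d}\ge c\lambda^\ell-C/d .
\]
Since $-\log\det$ is convex and permutation invariant,
\[
\E\Phi_\ell\ge\varphi(t):=-\tfrac{n-1}n\log(1-t)-\tfrac1n\log(1+(n-1)t).
\]
For $t\ge0$,
\[
\varphi'(t)=\frac{(n-1)t}{(1-t)(1+(n-1)t)}\ge\tfrac12\min\{1,(n-1)t\}.
\]
Integrating over $[t/2,t]$ gives $\varphi(t)\ge\frac1{16}\min\{t,nt^2\}$. If $\lambda^\ell\ge C_1/d$ for a large constant $C_1$, we conclude that $\E\Phi_\ell\ge c\psi_\ell$. Otherwise $\psi_\ell\le C_1^2n/d^2\le C_1^2\eta^4$. In both cases
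\begin{equation}\label{eq:low1}
\E\Phi_\ell\ge c\psi_\ell-C\eta^4 .
\end{equation}

\emph{The term $n/d$.}
Let $\ell\ge1$. On $\cE_{\ell-1}$, use the notation of Section~\ref{app:layer} for the step from layer $\ell-1$ to layer $\ell$. Compare $\sigma(\sqrt r u_k+sg_k)$ with $\sigma(g_k)$, which has variance one. As $1-s\le\sqrt r$, we get $\sqrt{v_k}\ge1-y_k$ with $y_k=K\sqrt r(|u_k|+1)$. Distinguishing $y_k\le\frac12$ from $y_k>\frac12$ shows that $v_k\ge\frac14-4y_k^4$. Therefore
\[
\E[N^2\mid\cF]\ge\frac1d\sum_k\Pi_{kk}v_k\ge\frac{\tr\Pi}{4d}-\frac4d\sum_ky_k^4 .
\]
We have $\tr\Pi=j-1$ on $\cE_\ell$, and $\E y_k^4\le Cr^2$ given the earlier layers. With~\eqref{eq:L2} at depth $\ell-1$, this gives
\[
\E[N^2\one_{\cE_{\ell-1}}]\ge\frac{j-1}{4d}\,\Prob(\cE_\ell)-C(\lambda^{2\ell}+\eta^4).
\]
On $\cE_\ell\cap\{T\le2\}$ we have $N^2\le4r_j(G^\ell)$. The rest of $\cE_{\ell-1}$ has probability at most $Ce^{-cd}$, by Gaussian concentration for $T$. Since $N\le T$ and $\|T\|_4\le C$, it contributes at most $Ce^{-cd}\le C\eta^4$. Averaging over $j$ and using $\Phi(G)\ge\frac1n\sum_jr_j(G)$, we obtain
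\begin{equation}\label{eq:low2}
\E\Phi_\ell\ge c\eta^2-C\lambda^{2\ell}-C\eta^4 .
\end{equation}
For $\ell=0$ this is trivial.

Since $\lambda^{2\ell}\le\psi_\ell$, adding a small multiple of~\eqref{eq:low2} to~\eqref{eq:low1} gives $\E\Phi_\ell\ge c(\psi_\ell+\eta^2)-C\eta^4$. The last term is absorbed when $\eta$ is small.
\end{proof}

\subsection{Saturation and proof of Theorem~\ref{thm:plateau}}\label{app:plateau}

Here constants depend only on $\sigma$. By~\eqref{eq:pair}, there is $\ell_1\le C\log(d/\delta)$ such that
\begin{equation}\label{eq:eight}
\|G^\ell_{ij}\|_8\le C/\sqrt d\qquad\text{for }i\ne j\text{ and }\ell\ge\ell_1 .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\ell\ge\ell_1$, and let $S_{ij}=\frac1d\langle P\sigma(W^\ell x_i^\ell),P\sigma(W^\ell x_j^\ell)\rangle$. Applying the bound on $\Prob(\cE_\ell^c)$ to pairs of samples shows that some $x_i^\ell$ vanishes with probability at most $ne^{-\nu d}$.

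Condition on the first $\ell$ layers, and suppose that no $x_i^\ell$ vanishes. Then $S$ is the sample covariance of $d$ copies of $\sigma(h)$, $h\sim\cN(0,G^\ell)$. For unit $v$, the centered variable $\langle v,\sigma(h)\rangle$ is a $K\|G^\ell\|_\op^{1/2}$-Lipschitz function of a standard Gaussian vector. By~\eqref{eq:cov},
\[
(\E\|S-f[G^\ell]\|_\op^4)^{1/4}\le C\eta\,(1+\|R^\ell\|_\op).
\]
Each $\sqrt{S_{ii}}$ is $K/\sqrt d$-Lipschitz in $W^\ell x_i^\ell$ and has second moment $1-1/d$. So, with $\omega=(1+\lambda)/2$, the event $\mathcal B=\{\min_iS_{ii}<\omega\}$ has unconditional probability at most $Cne^{-cd}$. It includes the case of a vanishing sample.

The off-diagonal part of $f[G^\ell]$ is $\lambda R^\ell+H$, where $|H_{ij}|\le(R^\ell_{ij})^2$. By~\eqref{eq:eight},
\[
(\E\|H\|_F^4)^{1/4}\le\Big\|\sum_{i\ne j}(G^\ell_{ij})^4\Big\|_2^{1/2}\le C\eta^2 .
\]
Outside $\mathcal B$ we have $R^{\ell+1}=\diag(S)^{-1/2}(S-\diag S)\diag(S)^{-1/2}$. Removing the diagonal at most doubles the operator norm, and $\|R^{\ell+1}\|_\op\le n$ always. Hence
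\[
\|R^{\ell+1}\|_\op\le\omega^{-1}\big(\lambda\|R^\ell\|_\op+\|H\|_F+2\|S-f[G^\ell]\|_\op\big)\one_{\mathcal B^c}+n\one_{\mathcal B}.
\]
Thus $y_\ell=(\E\|R^\ell\|_\op^4)^{1/4}$ satisfies $y_{\ell+1}\le(\lambda/\omega+C\eta)y_\ell+C\eta$. Since $\lambda/\omega<1$ and $y_{\ell_1}\le n$, we get $y_\ell\le C\eta$ for $\ell\ge\ell_1+C\log d$. Finally, $G^\ell-I_n=R^\ell$ unless a sample vanishes, in which case their difference has norm one.
\end{proof}

\begin{proof}[Proof of (b)]
We have $f(\rho)^2=\lambda^2\rho^2+O(|\rho|^3)$. Expand $\rho_{\ell+1}^2=(f(\rho_\ell)+\xi_\ell)^2$ and use Lemma~\ref{lem:noise} and~\eqref{eq:eight}. Vanishing samples contribute an exponentially small error, so for $\ell\ge\ell_1$,
\[
\E\rho_{\ell+1}^2=\lambda^2\E\rho_\ell^2+\frac1d+O(d^{-3/2}).
\]
Solving this recursion and summing over the $n(n-1)$ entries gives, for $\ell\ge\ell_1+C\log d$,
\[
\frac1{2n}\E\|R^\ell\|_F^2=\frac{n-1}{2d(1-\lambda^2)}+O(\eta^3).
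\]
If $\|R^\ell\|_\op>\frac12$, then $\frac1{2n}\|R^\ell\|_F^2\le\|R^\ell\|_\op^3$. Together with (iv), this shows that
\[
\Big|\Phi_\ell-\frac1{2n}\|R^\ell\|_F^2\Big|\le\|R^\ell\|_\op^3+\Phi_\ell\one_{\{\|R^\ell\|_\op>1/2\}}+\one_{\cE_\ell^c}.
\]
By (a), the first term has expectation at most $C\eta^3$, and $\Prob(\|R^\ell\|_\op>\frac12)\le C\eta^4$. Theorem~\ref{thm:drift} with $\theta=1$, and (iii), give $\|\Phi_\ell\|_2\le C\eta^2$ for $\ell\ge C\log(d/\delta)$. By Cauchy--Schwarz, the second term has expectation at most $C\eta^4$. The third has expectation at most $e^{-\nu d}\le C\eta^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

The first statement was proved in Sections~\ref{app:layer}--\ref{app:plateau}, with exceptional event $\cE_\ell^c$. For the second, suppose $x_1^k\ne0$. The coordinates of $W^kx_1^k$ are then i.i.d.\ standard Gaussian, and they all fall in the flat interval with probability $p^d$. In that case $x_1^{k+1}=0$, and every later Gram matrix is singular. Hence $\Prob(\Phi(G^\ell)<\infty)\le(1-p^d)^\ell\le\exp(-\ell p^d)$. \qed

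\end{document}
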